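# Finite Spectral Depth Can Select Any Terminal Loss Below 2/(m+2) and Any Cofinite Bypass Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon replaces a matrix gradient by the output of $K$ Newton–Schulz iterations. For quadratic networks trained from small initialization, Long (2026) proved that, under a residual-inertia condition, all large depths $K$ bypass the first nonzero stationary point of gradient flow. We determine how far this guarantee can be improved. Given a width $m\ge2$ and an eventually constant sequence in $[0,2/(m+2))$, we construct one noiseless phase retrieval task on which the continuous-time dynamics at depth $K$ ends at exactly the $K$th prescribed fraction of the initial loss. This holds at every depth at which the initialization permits an entrance rank above one. Gradient flow can be made to solve the same task exactly, and the constant $2/(m+2)$ is optimal. Under the inertia condition, every cofinite set of these depths occurs as the set of bypassing depths, so there is in general no bypass threshold. If the inertia inequality is relaxed to an equality, bypass can fail at every depth.

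## 1 Introduction

The Muon optimizer (Jordan et al., 2024) passes each matrix update through a few Newton–Schulz iterations, which move its singular values toward one. The number $K$ of iterations, called the spectral depth, is usually chosen as a trade-off between cost and accuracy. Stationarity guarantees improve as it grows (Kim and Oh, 2026), and exact orthogonalization removes slow phases of gradient descent in matrix factorization (Ma et al., 2026; Rhee et al., 2026).

A larger depth is not always faster. Gonon et al. (2026) observe on convex quadratics that inexact orthogonalization can help or hurt. Shulgin et al. (2026) find that fewer iterations can converge faster near rank deficiency, and Li and Tsuchiya (2026) identify a smoothing benefit. Muon can also fail to converge on nonsmooth problems (Parshakova et al., 2026) and on stochastic ones (Do et al., 2026). These results concern whether and how fast the method converges. We ask which minimum it reaches.

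The closest work is Long (2026), whose model and two-scale initialization we adopt. In that model, gradient flow first approaches a rank-one stationary predictor $M_1$ (Li et al., 2021), whereas Newton–Schulz dynamics can leave the origin with a higher rank. Long computes this entrance rank. Under a residual-inertia inequality $p+p_*>r$, Long also proves that all sufficiently large depths stay away from $M_1$ and reach a smaller loss, and gives an example in which bypass begins at depth four. That paper gives no general criterion for smaller depths. It notes that, without the inequality, the two methods may reach equal losses.

We show that this is as much as the hypotheses can give. Under the inertia inequality, any finite set of depths can be the set of exceptions. At $p+p_*=r$, no depth need bypass $M_1$, and every large depth can be trapped at a loss that exceeds the loss of $M_1$ by an arbitrary factor.

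Our main result prescribes the final loss separately at each depth, anywhere in the optimal range. For example, at width two there is a phase retrieval task that is solved exactly by gradient flow and by five Newton–Schulz iterations, while every other positive depth stops at 49% of the initial loss. Statements of this form are known for GMRES convergence curves (Greenbaum et al., 1996) and for generalization curves (Chen et al., 2021).

The construction starts with a small subproblem, which we call a *dial*. It has a sphere of exact fits, and the path follows a ray to a point of this sphere that depends on $K$. That point sets the growth rates of the other input coordinates, which are grouped into *sources*. The fastest source then determines the endpoint. The final competition uses the classical fact that sub-Gaussian sources give local minima of the constant-modulus criterion (Godard, 1980; Shalvi and Weinstein, 1990). The main difficulty is that one task must serve all depths, although the amplification $(3/2)^K$ is unbounded. We address this with regions that remain invariant for arbitrary relative speeds of the rows.

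Section 2 states the results and the facts quoted from Long (2026). Sections 3 and 4 develop the selection mechanism, Sections 5 and 6 define the tasks, and Section 7 discusses scope. The appendices contain the proofs.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The $i$th row of $W$ is $W_i$, and $n_+(A)$ is the number of positive eigenvalues of a symmetric matrix $A$.

## 2 Main Results

### 2.1 Empirical quadratic tasks

A *task* is a finitely supported law of $(x,y)\in\mathbb R^r\times\mathbb R$, with $r\ge3$, whose inputs span $\mathbb R^r$. For $m\ge2$ and $W\in\mathbb R^{m\times r}$, put
$$f(W)=\Phi(W^\top W),\qquad \Phi(M)=\tfrac12\mathbb E(y-x^\top Mx)^2. \tag{1}$$
Unequal weights add no generality: if there are $n$ atoms, replace an atom $(x,y)$ of probability $\pi$ by the sample $((n\pi)^{1/4}x,(n\pi)^{1/2}y)$. A task is *noiseless* if $y=x^\top M_*x$ for some $M_*\succeq0$. It is a *phase retrieval task* if $M_*$ can be taken of rank one.

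Let
$$C=\mathbb E[yxx^\top],\qquad \mathcal L(M)=\mathbb E[(x^\top Mx)xx^\top],\qquad R(M)=C-\mathcal L(M),$$
so that $G(W):=-\nabla f(W)=2WR(W^\top W)$. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_r$, with orthonormal eigenvectors $v_i$. Put $p=\min\{m,n_+(C)\}$.

**Assumption 1 (Task spectrum).** $C$ is nonsingular, $\lambda_2>0$, and $\lambda_i>\lambda_{i+1}$ for $i\le\min\{p,r-1\}$.

### 2.2 Spectral depth and selected paths

Let $p_0(s)=s$, $p_{K+1}=(3p_K-p_K^3)/2$, and $a_K=(3/2)^K$. Write $p_K(s)=s\psi_K(s^2)$. On $[0,1]$ we have $p_K\le1$, and for $K\ge1$ the function $\psi_K$ decreases strictly from $a_K$ to $1$. The map $P_K$ applies $p_K$ to singular values.

Fix $b>1$ and $c_\eta>0$, and let $U$ be a standard Gaussian matrix. The *actual path* solves
$$\dot W=P_K\Big(\frac{G(W)}{\|G(W)\|+\eta}\Big),\qquad W(0)=\operatorname{diag}(\varepsilon,\varepsilon^b,\dots,\varepsilon^b)U,\qquad \eta=c_\eta\varepsilon. \tag{2}$$
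Depth zero is a time change of gradient flow. A prime denotes differentiation in the time $\tau$ given by $dt/d\tau=\|G\|+\eta$.

We use the following results of Long (2026).

**(L1) Continuation** (Proposition 1). For $\eta\ge0$, every solution has nonincreasing loss and converges to a stationary factor as $\tau\to\infty$.

**(L2) Selected paths** (Section 3.1 and Appendix B). For $K\ge1$ and $d\le p$, the equations
$$q_i=p_K(\lambda_iq_i/s)\quad(i\le d),\qquad s^2=\sum_{i\le d}\lambda_i^2q_i^2 \tag{3}$$
have at most one positive solution $(q_{i,K},s_{d,K})$. It defines $Q_{d,K}=\sum_{i\le d}q_{i,K}e_iv_i^\top$. At every depth, including zero, $Q_{1,K}=e_1v_1^\top$ and $s_{1,K}=\lambda_1$.

Suppose $Q_{d,K}$ exists, and $\lambda_d>\lambda_{d+1}$ if $d<r$. For $d<p$, the shape $Q_{d+1,K}$ exists exactly when $a_K\lambda_{d+1}>s_{d,K}$. The flow with $\eta=0$ has a rank-$d$ solution $\overline W_{K,d}$ with $\overline W_{K,d}(t)/t\to Q_{d,K}$ as $t\downarrow0$. This *selected path* is unique up to a left orthogonal transformation, and equals the $d$-row solution with zero rows appended. The rank-one selected path does not depend on $K$.

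**(L3) Entrance** (Theorem 7, Proposition 8 and its proof). Under Assumption 1, define clocks by $\vartheta_1=0$ and
$$\vartheta_2=\frac{b-1}{a_K\lambda_2/\lambda_1-1},\qquad 
\vartheta_{d+1}=\vartheta_d+\frac{(b-1+\vartheta_d)(1-\lambda_{d+1}/\lambda_d)}{a_K\lambda_{d+1}/s_{d,K}-1}\quad(2\le d<p). \tag{4}$$
Once a denominator is nonpositive, that clock and all later ones are $+\infty$. Finite clocks with $d\ge2$ decrease strictly with $K$.

The *entrance rank* $d_K$ is the largest $d\le p$ with $\vartheta_d<1$. If no clock equals one, then for almost every $U$ the actual path converges to $\overline W_{K,d_K}$ as $\varepsilon\downarrow0$, at each small fixed time and modulo left orthogonal transformations. Continuous dependence extends this convergence to every later point of the selected path.

### 2.3 Bypass and terminal loss

Let $M_1$ be the limiting predictor of $\overline W_{0,1}$, and put $\phi_1=\Phi(M_1)$. This is the first nonzero stationary predictor of gradient flow.

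**Assumption 2 (Nonglobal comparison point).** $\lambda_{\max}(R(M_1))>0$.

On a noiseless task, convexity of $\Phi$ makes this equivalent to $\phi_1>0$.

**Definition 3.** Depth $K$ *bypasses* $M_1$ if, for almost every $U$,
$$\liminf_{\varepsilon\downarrow0}\inf_{t\ge0}\|W^\top W-M_1\|>0
\qquad\text{and}\qquad 
\limsup_{\varepsilon\downarrow0}\inf_{t\ge0}f(W)<\phi_1.$$
These depths form the *bypass set*. Depth $K$ has *terminal loss* $\ell$ if $\lim_{t\to\infty}f(W(t))=\ell\,\Phi(0)$ for almost every $U$ and all sufficiently small $\varepsilon$. The cutoff for $\varepsilon$ may depend on $K$ and $U$.

Let $p_*$ be the minimum of $n_+(R(M))$ over all $M\succeq0$ with $\operatorname{rank}M\le m$, $MR(M)=0$, and $\phi_1\le\Phi(M)\le\Phi(0)$.

**(L4) Bypass** (Theorem 10, Corollary 11, Section 5.2 and Theorem 14). Under Assumptions 1 and 2, $p_*\ge1$. Consider a depth at which no clock equals one. If the predictor of $\overline W_{K,d_K}$ converges to $M_1$, bypass fails. If its limiting loss is below $\phi_1$, bypass holds, and this is the case whenever $d_K+p_*>r$. If $p+p_*>r$, all sufficiently large depths bypass $M_1$.

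Put $K_b=\min\{K:a_K>b\}$, so that $K_b=1$ when $b<3/2$. Every depth $K<K_b$ has $\vartheta_2>1$, follows the rank-one path, and fails to bypass $M_1$.

### 2.4 Attainable losses and bypass sets

**Theorem 4 (Prescribed terminal losses).** *Fix $m\ge2$, $b>1$, $\phi\in[0,2/3)$, and an eventually constant sequence $(\ell_K)_{K\ge K_b}$ in $[0,\frac2{m+2})$. There is a phase retrieval task satisfying Assumption 1, with $\phi_1=\phi\,\Phi(0)$, on which every depth $K\ge K_b$ has entrance rank $m$ and terminal loss $\ell_K$. If $\phi=0$, gradient flow has terminal loss zero.*

The entrance rank is the same at all these depths, so it does not determine the outcome. The range of losses is optimal up to its endpoint.

**Proposition 5 (Loss ceiling).** *On a noiseless task, the terminal losses at width $m$ take finitely many values, and each is at most $\frac2{m+2}$.*

The underlying bound on second-order stationary points is in substance a case of the landscape inequality of McRae (2026, Lemma 1), and we claim no novelty for it. The next two results concern the conclusion and the hypothesis of Long's depth guarantee.

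**Theorem 6 (All bypass sets under the inertia condition).** *Fix $b>1$. A set of depths is the bypass set of some task and width satisfying Assumptions 1 and 2 and $p+p_*>r$ if and only if it has the form*
$$\{K:K\ge K_b\}\setminus\mathcal F,\qquad \mathcal F\text{ finite}.$$
*Each such set is realized by a phase retrieval task with $m=r$.*

**Theorem 7 (Failure at equality).** *Fix $m\ge2$, $b>1$, and $0<\Delta<\frac1{m+2}$. There is a noiseless task with $r=m+1$ that satisfies Assumptions 1 and 2, $p+p_*=r$, and $\phi_1\le\Delta\Phi(0)$, and has the following property. For every $K\ge K_b$, almost every $U$, and all sufficiently small $\varepsilon$,*
$$\inf_{t\ge0}f(W(t))\ge\Big(\frac2{m+2}-\Delta\Big)\Phi(0).$$
*In particular, its bypass set is empty.*

## 3 Entrance Rays at All Finite Depths

Nearly equal leading eigenvalues enter together, but their amplitudes still record the depth. This section proves both facts and controls the entrance uniformly in $K$.

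### 3.1 Clustered eigenvalues

**Lemma 8 (Clusters enter together).** *Fix $K\ge1$ and $2\le k\le p$. Consider a sequence of spectra satisfying Assumption 1 whose first $p$ eigenvalues have positive limits, with $\lambda_k,\dots,\lambda_p$ having a common limit. Suppose*
$$\liminf a_K\lambda_k/s_{k-1,K}>1,\qquad \limsup\vartheta_k<1.$$
*Then eventually $\vartheta_p<1$, at depth $K$ and at all larger depths.*

*In particular, if $\lambda_1,\dots,\lambda_p$ are sufficiently close to one, depending only on $p$ and $b$, then $\vartheta_p<1$ for all $K\ge K_b$.*

### 3.2 Shapes that record the depth

Fix $d\ge2$ and $N\ge1$, and put $j(K)=\min\{K,N\}$. Define unit vectors in $\mathbb R^d$ by $u^{(0)}=e_1$ and
$$u_i^{(K)}=\frac{\sqrt{\lambda_i}\,q_{i,K}}{\big(\sum_{a\le d}\lambda_aq_{a,K}^2\big)^{1/2}}\qquad(K\ge1). \tag{5}$$

**Lemma 9 (Separated positions).** *Let $l_1>\dots>l_d$ be nonzero numbers with sum zero, and let $\lambda_i=1+\theta l_i$. For all sufficiently small $\theta>0$, the shape $Q_{d,K}$ exists for every $K\ge1$. Moreover, for each $i$, the compact intervals*
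$$\mathcal I_{ij}=\overline{\operatorname{conv}}\{(u_i^{(K)})^2:j(K)=j\},\qquad 0\le j\le N,$$
*are pairwise disjoint.*

### 3.3 Split tasks and uniform tracking

A task is *split* along an orthogonal decomposition $\mathbb R^r=V_1\oplus\dots\oplus V_d\oplus V_*$ if, for each $i\le d$, reversing the $V_i$-component of $x$ preserves its law. A factor is split if $W_i\in V_i$ for $i\le d$ and all other rows vanish.

At a split factor, $R(W^\top W)$ preserves each $V_i$. Hence $G$ is split and has orthogonal rows, and the flow with $\eta=0$ satisfies
$$W_i'=B_iG_i,\qquad B_i=\psi_K(|G_i|^2/\|G\|^2)\ge1,\qquad \|W'\|\le\sqrt d\,\|G\|. \tag{6}$$

**Lemma 10 (Uniform ray tracking).** *Consider a split reference task with $C\succ0$, $\lambda_d>\lambda_{d+1}$, and $v_i\in V_i$ for $i\le d$. Assume that $\lambda_1,\dots,\lambda_d$, which may coincide, are sufficiently close to one, depending only on $d$. Put $Q_K=Q_{d,K}$, and suppose*
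$$G(tQ_K)=2t(1-t^2/t_K^2)Q_KC,\qquad \sup_Kt_K<\infty. \tag{7}$$
*For each $T<1$ there is a constant $L$ with the following property. Let another task be split along the same decomposition, with $(C,\mathcal L)$ within $\delta\le1/L$ of the reference. Choose its leading eigenvectors near the reference ones. Then its selected paths $\overline W_{K,d}$ are split, and*
$$\|\overline W_{K,d}(t)-tQ_K\|\le L\delta t\qquad(0<t\le Tt_K,\ K\ge1).$$
*The same holds for $\overline W_{0,1}$ if $\lambda_1>\lambda_2$ and (7) holds for $Q_0=Q_{1,0}$.*

## 4 Depth-Dependent Source Selection

We now convert the position $u^{(K)}$ into a choice of source. The source distributions are left unspecified until Section 5.

### 4.1 Dial tasks

Take $\bar\lambda_1>\dots>\bar\lambda_d$ from Lemma 9, close enough to one for Lemma 10. The vectors $u^{(K)}$ always refer to these values. Fix
$$0<\bar\mu<\bar\lambda_d,\qquad \varrho\in\{1,2\},\qquad d_0\in\{1,d\},\qquad \kappa>0,\qquad \bar\kappa:=22\sqrt\kappa\le\tfrac1{100}.$$
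The source coordinates are indexed by
$$I=\{(1,0)\}\cup\big(\{1,\dots,d_0\}\times\{1,\dots,N\}\big).$$
Coordinate $(i,j)$ belongs to row $i$ and source $j$.

Let $(h,g,h_*)\in\mathbb R^d\times\mathbb R^I\times\mathbb R$ be finitely supported. Conditional on all magnitudes, the coordinates have independent uniform signs. We take $|h_*|=1$ and $|h_1|=\dots=|h_d|=\chi$, where $\chi$ is Bernoulli with mean $\kappa$. The moments depend smoothly on a small parameter $c\ge0$ and satisfy
$$\mathbb E[g_\alpha^2\mid\chi=0]=\pi_\alpha,\qquad 
\mathbb E[g_\alpha^2\mid\chi=1]=\varrho\pi_\alpha(1-ck_\alpha), \tag{8}$$
where $\pi_\alpha\in(0,1]$ is fixed and $k_{ij}=(u_i^{(j)})^2-(u_i^{(0)})^2$.

Put $\mu=\bar\mu/(1-\kappa+\kappa\varrho)$ and $\mu_\alpha=\mu e^{cn_\alpha}$, with numbers $n_\alpha$ chosen below. For small $\delta\ge0$, the *dial task* has $y=1$ and inputs
$$x_i=\sqrt{\bar\lambda_i/\kappa}\,h_i+\delta\sum_{j:(i,j)\in I}g_{ij},\qquad 
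x_\alpha=\sqrt{\mu_\alpha/\pi_\alpha}\,g_\alpha,\qquad 
x_*=\sqrt{\bar\mu}\,h_*. \tag{9}$$
It is a phase retrieval task because $y=x_*^2/\bar\mu$, and $\Phi(0)=1/2$. It is split, with $V_i$ spanned by the coordinates $i$ and $(i,j)$.

### 4.2 Growth rates

Let row $i$ of a split factor have entries $w_i$ and $w_{ij}$. For $\alpha$ in row $i$, set
$$u_i=\sqrt{\bar\lambda_i/\kappa}\,w_i,\qquad \tilde z_\alpha=\sqrt{\mu_\alpha/\pi_\alpha}\,w_\alpha,\qquad z_\alpha=\tilde z_\alpha+\delta w_i.$$
Then $W_ix=u_ih_i+\sum_jz_{ij}g_{ij}$, so $f$ as a function of $(u,z)$ does not depend on $\delta$.

Let $A_{\alpha\beta}=3\,\mathbb E[g_\alpha^2g_\beta^2]/\pi_\alpha$ for distinct coordinates in the same row, and $A_{\alpha\beta}=\mathbb E[g_\alpha^2g_\beta^2]/\pi_\alpha$ otherwise. Write $A^0$ for its value at $c=0$, and put $Y_i=\kappa\varrho(|u|^2+2u_i^2-1)$. Differentiating (1) and averaging over the signs gives
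$$-\partial_{z_\alpha}f=2\pi_\alpha z_\alpha\rho_\alpha,\qquad 
\rho_\alpha=1-\kappa-(1-ck_\alpha)Y_i-\sum_\beta A_{\alpha\beta}z_\beta^2, \tag{10}$$
$$-\partial_{u_i}f=2\kappa u_i\Big[1-|u|^2-\varrho\sum_{(a,j)\in I}(1+2\cdot\mathbf 1_{a=i})\,\pi_{aj}(1-ck_{aj})z_{aj}^2\Big]. \tag{11}$$
With $\nu_\alpha=\mu_\alpha\rho_\alpha$, equation (6) yields
$$\tilde z_\alpha'=2B_i\nu_\alpha(\tilde z_\alpha+\delta w_i). \tag{12}$$

Selected paths lie in $\{f\le1/2\}$. On this set, Jensen's inequality conditional on $\chi$ bounds $z$ and gives $\kappa|u|^2\le\kappa+\sqrt\kappa$. Thus, for $c\le1/2$,
$$\Big|\rho_\alpha-1+\sum_\beta A_{\alpha\beta}z_\beta^2\Big|\le\kappa+3\kappa(1+3|u|^2)\le\bar\kappa. \tag{13}$$

At $z=0$, the rates are
$$\nu_\alpha=\mu(1-\kappa-Y_i)\big[1+c(n_\alpha+k_\alpha\Theta_i)+O(c^2)\big],\qquad \Theta_i=\frac{Y_i}{1-\kappa-Y_i}. \tag{14}$$
On the sphere $|u|=1$, the quantity $\Theta_i$ is a strictly increasing function of $u_i^2$. The images of the intervals $\mathcal I_{ij}$ are therefore disjoint and ordered in the same way as the slopes $k_{ij}$. Choose the intercepts $n_{ij}$ so that lines $n_{ij}+k_{ij}\Theta$ with consecutive slopes cross in the gap between their intervals. Line $j$ is then strictly highest on the image of $\mathcal I_{ij}$.

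At $\delta=0$, the matrix $C$ is diagonal, with entries $\bar\lambda_i$, $\bar\mu$, and
$$\bar\mu\Big[1+c\Big(n_\alpha-\frac{\kappa\varrho k_\alpha}{1-\kappa+\kappa\varrho}\Big)+O(c^2)\Big].$$
Perturb the intercepts slightly so that these coefficients of $c$ are distinct and nonzero. For small $c>0$ and then small $\delta>0$, the matrix $C$ is positive definite with simple spectrum. Hence Assumption 1 holds.

### 4.3 The selected endpoint

For each $j$ we specify a set $J_j\subset I$ containing all coordinates of source $j$, with $J_0=\{(1,0)\}$. In each row that meets $J_j$, we mark one element of $J_j$ as an *anchor*. We require two conditions.

**(C1) Suppression.** There is $a_0>0$ such that, for $z$ supported on $J_j$ and for $\alpha\in J_j$, $\beta\notin J_j$ in the same row,
$$S_{\alpha\beta}(z):=\sum_{\alpha'\in J_j}(A^0_{\beta\alpha'}-A^0_{\alpha\alpha'})z_{\alpha'}^2\ge0.$$
Moreover, $S_{\alpha\beta}(z)\ge a_0|z|^2$ whenever $|z_\alpha|$ is maximal in its row.

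**(C2) Room for each anchor.** For small $c$ and $\delta$, each anchor $\alpha$ satisfies
$$\sum_{\alpha'\in J_j\setminus\{\alpha\}}A^0_{\alpha\alpha'}\tilde z_{\alpha'}^2\le1-2\bar\kappa$$
along every split selected path.

**Proposition 11 (Source selection).** *Suppose (C1) and (C2) hold for $0\le j\le N$. Take $c>0$ sufficiently small, and then $\delta>0$ sufficiently small. For every $K\ge1$, at the limit of $\overline W_{K,d}$ the vector $z$ is supported on $J_{j(K)}$ and all its anchors are positive. The same holds for $\overline W_{0,1}$ and $J_0$.*

Near the sphere, the rate advantage in (14) favors source $j(K)$. Once the sources have squared size of order $c$, condition (C1) takes over. The dial moves by only $O(\sqrt c)$ in between, so the two regimes overlap.

## 5 Terminal Losses and Bypass Sets

### 5.1 Spherical sources

Call $\omega\in\mathbb R^n$ *spherical* if it has the following law. With probability $n/(n+2)$ it is uniform on $\{\pm n^{-1/2}\}^n$. For each $i$, with probability $2/(n(n+2))$ it is uniform on $\{\pm e_i\}$. This is a classical cubature rule (Stroud, 1971), and
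$$|\omega|=1,\qquad \mathbb E\omega_i^2=\frac1n,\qquad \mathbb E[\omega_i^2\omega_a^2]=\frac{1+2\cdot\mathbf 1_{a=i}}{n(n+2)}. \tag{15}$$

For Theorem 4, choose $N\ge K_b$ with $\ell_K=\ell_N$ for $K\ge N$, and put $\ell_j=0$ for $1\le j<K_b$. Take $d=d_0=m$, $\varrho=1$, and $\bar\mu=1/2$. Set $(m_0,\gamma_0)=(1,1-\phi)$ and $(m_j,\gamma_j)=(m,1-\ell_j)$ for $j\ge1$. The hypotheses of the theorem become
$$\gamma_j>\frac{m_j}{m_j+2}. \tag{16}$$

Source $j$ is $g_j=\xi_j\omega_j\in\mathbb R^{m_j}$. Given $\chi$, all $\xi_j$ and $\omega_j$ are independent, and $\xi_j$ is Bernoulli with mean $\gamma_j$. The vector $\omega_j$ is spherical, with one modification: when $\chi=1$ and $j\ge1$, the probability of axis $i$ is decreased by $ck_{ij}/m$. This is a probability law for small $c$, because $\sum_ik_{ij}=0$. Since $k_{10}=0$, equation (8) holds with $\pi_{ij}=\gamma_j/m_j$.

The factor with $Wx=g_j$ fits exactly the samples with $\xi_j=1$, so its loss is $(1-\gamma_j)\Phi(0)$. Appendix D shows that depth $K$ converges to this factor for $j=j(K)$.

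### 5.2 Sources that lead back to the gradient-flow point

For Theorem 6, we may assume $\mathcal F\subset\{K_b,\dots,N\}$ with $N\ge K_b$. Take $d=2$, $d_0=1$, $\varrho=2$, and $m=r=N+4$. The value $\bar\mu$ is chosen in the proof so that the entrance rank jumps from $2$ to $r$ after depth $N$. All sources are scalar, and we omit their row index.

Let $\xi_0$ be Bernoulli with mean $3/4$. Given $\xi_0$, the variables $\xi_j$ for $j\in\mathcal F$ are independent Bernoulli variables, with mean $1/4$ if $\xi_0=1$ and mean $1$ otherwise. Put $\xi_j=1$ for the remaining $j\ge1$. The vector $\xi$ is independent of $\chi$. Define
$$|g_j|=\xi_j\quad\text{if }\chi=0,\qquad |g_j|=\xi_j\sqrt{2(1-ck_j)}\quad\text{if }\chi=1. \tag{17}$$
Then (8) holds with $\pi_j=\mathbb E\xi_j$.

Gradient flow selects source zero. A source in $\mathcal F$ suppresses every other source except source zero, which eventually replaces it. Each remaining source suppresses all others and has a smaller loss.

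## 6 A Task at the Boundary of the Inertia Condition

Theorem 7 needs no dial. Fix a small $k>0$ and put $\gamma=m/((m+2)(1-k))$. Let $g=\xi\omega\in\mathbb R^m$, where $\omega$ is spherical and $\xi$ is an independent Bernoulli variable with mean $\gamma$. Let $h\in\{\pm1\}$ satisfy
$$\mathbb E[h\mid g]=-k\varphi,\qquad \varphi=g_1^3-\frac3{m+2}g_1.$$
Here $|\varphi|\le1$, and $\mathbb E[g\varphi]=0$ by (15). With $\hat g=\sqrt{m/\gamma}\,g$, define
$$x_i=\sqrt{1+\delta(m-i)}\;\hat g_i\quad(i\le m),\qquad x_{m+1}=h/\sqrt2,\qquad y=h^2+\delta|g|^2. \tag{18}$$

A single row that grows along $g_1$ is deflected toward $h$, because $\mathbb E[g_1^3h]\ne0$, and then almost interpolates the data. When $m$ rows grow together, their deflections cancel, because $\mathbb E[|g|^2gh]=0$. They proceed to a local minimum that fits only the samples with $\xi=1$.

## 7 Conclusion

The depth guarantee of Long (2026) cannot be strengthened to a threshold statement, and its inertia inequality cannot be relaxed by one. Without that inequality, the terminal loss can follow any eventually constant sequence below $2/(m+2)$, on a task that gradient flow solves exactly.

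These are worst-case constructions with finely separated parameters. They concern the cubic iteration in continuous time, without momentum, and with initialization exponent $b>1$. We have not classified loss sequences that are not eventually constant, or decided whether the value $2/(m+2)$ itself is attained. It would also be useful to identify conditions on the data under which the terminal loss is monotone in the depth.

## Appendix A. Foundations

The Hessian of (1) is
$$\nabla^2f(W)[D,D]=4\,\mathbb E\langle Wx,Dx\rangle^2-2\,\mathbb E\big[(y-|Wx|^2)|Dx|^2\big]. \tag{19}$$

### A.1 The loss ceiling

**Proof (of Proposition 5).** A polynomial has finitely many critical values, so (L1) gives the first assertion.

Let $W$ be stationary with positive semidefinite Hessian, and put $\hat y=|Wx|^2$. Stationarity in the direction $W$ gives $\mathbb E[(y-\hat y)\hat y]=0$. Hence
$$\mathbb E[(y-\hat y)y]=2f(W),\qquad \mathbb E[y\hat y]=2\Phi(0)-2f(W).$$
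Write $M_*=\sum_lw_lw_l^\top$ and sum (19) over $D=e_iw_l^\top$. This gives
$$0\le4\,\mathbb E[y\hat y]-2m\,\mathbb E[(y-\hat y)y]=8\Phi(0)-4(m+2)f(W).$$

For $\eta>0$, the field in (2) is bounded and $C^1$. Its derivative at a stationary point is $-(a_K/\eta)\nabla^2f$. Its time-one map is therefore a $C^1$ diffeomorphism, with an eigenvalue larger than one at every stationary point of negative curvature. For such a map, the initial points that converge to an unstable fixed point form a null set (Lee et al., 2019, Theorem 2). Applying this along a sequence $\varepsilon\downarrow0$ proves the bound. ∎

### A.2 Trapping neighborhoods

Call a stationary factor $W_s$ a *nondegenerate minimum* if its Hessian is positive semidefinite with kernel $\{\Omega W_s:\Omega^\top=-\Omega\}$. Let $\mathcal T$ be a sufficiently small closed tube around its orbit under left orthogonal transformations. Taylor expansion normal to the orbit gives
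$$f\ge f(W_s)\ \text{ on }\mathcal T,\qquad \min_{\partial\mathcal T}f>f(W_s),$$
and shows that all stationary points in $\mathcal T$ lie on the orbit. By (L1), a path that reaches $\mathcal T$ with loss below $\min_{\partial\mathcal T}f$ stays there and converges to the orbit. This holds at every depth.

## Appendix B. Entrance Estimates

**Proof (of Lemma 8).** Omit the subscript $K$ from $s_{d,K}$. Equations (3) imply
$$\sum_{i\le d}\psi_K^{-1}(s_d/\lambda_i)=1. \tag{20}$$
Suppose inductively that $\liminf a_K\lambda_d/s_{d-1}>1$, where $k\le d<p$. Then $s_d$ eventually exists and is at most $a_K\lambda_d$.

If $\liminf a_K\lambda_{d+1}/s_d\le1$, then $s_d/\lambda_d\to a_K$ along a subsequence, and the last term of (20) tends to zero. Pass to the limit in (20) for both $d$ and $d-1$. Strict monotonicity of $\psi_K^{-1}$ gives $s_d-s_{d-1}\to0$, which contradicts the induction hypothesis.

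Thus the denominators in (4) stay bounded away from zero for $k\le d<p$, while the numerators tend to zero. It follows that $\vartheta_p-\vartheta_k\to0$, and (L3) covers larger depths. For the last assertion, take $k=2$ and $K=K_b$, so that $\vartheta_2\to(b-1)/(a_K-1)<1$. ∎

**Proof (of Lemma 9).** The interval $(0,1]$ lies in the complex basin of the attracting fixed point $1$ of $(3s-s^3)/2$. Hence $p_K\to1$ uniformly on a complex neighborhood of each compact subinterval. By Cauchy's estimates, derivatives of any fixed order are bounded on that subinterval uniformly in $K$.

Put $s=d^{-1/2}$ and
$$\sigma_K=\frac{sp_K'(s)}{p_K(s)}=\prod_{n=0}^{K-1}\frac{3(1-p_n(s)^2)}{3-p_n(s)^2}.$$
Then $1>\sigma_1>\sigma_2>\dots>0$.

Consider the map
$$\mathcal A_K(q,\lambda)_i=p_K\Big(\lambda_iq_i\big/\big(\textstyle\sum_a\lambda_a^2q_a^2\big)^{1/2}\Big)-q_i.$$
At $\lambda=\mathbf 1$ it vanishes at $q=p_K(s)\mathbf 1$. At that point
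$$D_q\mathcal A_K=\sigma_K\Pi-I\preceq-(1-\sigma_1)I, \tag{21}$$
where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The implicit function theorem therefore solves (3) on a neighborhood of $\lambda=\mathbf 1$. The neighborhood and the bounds on the first two derivatives are independent of $K$.

Differentiating at $\theta=0$ gives $\partial_\theta\log q_{i,K}=l_i\sigma_K/(1-\sigma_K)$. By (5),
$$(u_i^{(K)})^2=\frac1d\Big(1+\theta l_i\frac{1+\sigma_K}{1-\sigma_K}\Big)+O(\theta^2)$$
uniformly in $K\ge1$. The sets $\{\sigma_1\},\dots,\{\sigma_{N-1}\},[0,\sigma_N]$ are disjoint and $l_i\ne0$. This separates the intervals with $j\ge1$ for small $\theta$. They lie near $1/d$, whereas $\mathcal I_{i0}$ is $\{0\}$ or $\{1\}$. ∎

**Proof (of Lemma 10).** By (L2), we may work with $d$ rows. Let $Z_i$ reverse the input subspace $V_i$, and let $O_i$ reverse row $i$. Then $O_i\overline W_{K,d}Z_i$ is a solution with the same boundary matrix as $\overline W_{K,d}$. That matrix has full row rank, so uniqueness makes the two solutions equal. Hence row $i$ lies in $V_i$.

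On split factors, $Q=W/t$ satisfies $t\dot Q=\mathcal H_K(Q,t^2)$, where
$$\mathcal H_K(Q,t^2)_i=p_K\Big(\frac{|H_i|}{\|H\|}\Big)\frac{H_i}{|H_i|}-Q_i,\qquad H=Q\big(C-t^2\mathcal L(Q^\top Q)\big).$$
For the reference task at $Q=Q_K$, equation (7) gives $H=(1-t^2/t_K^2)Q_KC$. For $t\le Tt_K$ it follows that $\mathcal H_K(Q_K,t^2)=0$, and that the rows of $H$ are bounded away from zero. The derivative bounds for $p_K$ then give $C^2$ bounds for $\mathcal H_K$ in $(Q,t^2,C,\mathcal L)$. These hold on neighborhoods of fixed size, uniformly in $K$.

At $(Q_K,0)$, the reference Jacobian is block diagonal. On row lengths it is $D_q\mathcal A_K$, which is uniformly close to (21). On $V_i\cap v_i^\perp$ it is $C/\lambda_i-I\prec0$. Its symmetric part is therefore at most $-2\omega_0I$, for some $\omega_0>0$ independent of $K$.

Let $e(t)=\|Q(t)-Q_K\|$ along the perturbed selected path. While $e$ is below a fixed small constant,
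$$t\,D^+e\le(-\omega_0+L't^2)e+L'\delta,$$
where $D^+$ is the upper right derivative. Also $e(0+)=O(\delta)$, by eigenvector perturbation within each $V_i$ and the preceding proof. Apply Gronwall's inequality from a starting time that tends to zero. It gives $e(t)\le L'\delta\,\omega_0^{-1}\exp(L't^2/2)$. For small $\delta$, this keeps $e$ below the fixed constant up to time $Tt_K$.

For one row the proof is the same, with row-length derivative $-1$. ∎

## Appendix C. Source Selection

**Proof (of Proposition 11).** Write $j=j(K)$ and $J=J_j$. Source coordinates in rows that do not meet $J$ vanish identically, and we ignore them.

We introduce a width $\zeta\in(0,1)$ and choose parameters in the order $\zeta,c,L_4,T_1,\delta$. None depends on $K$. The constants $a_1,\epsilon_1,L_1,L_2,L_3$ and all implied constants are also independent of these five parameters.

*Rate gaps.* Call a state *focused* if, in each row,
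$$|\tilde z_\beta|\le\zeta\max_{\alpha\in J}|\tilde z_\alpha|\qquad(\beta\notin J),$$
where the maximum is taken within that row. Let $\Gamma_{\alpha\beta}(u)$ be the value of $\nu_\alpha-\nu_\beta$ at $(u,0)$. At a focused state, for $\alpha\in J$ and $\beta\notin J$ in one row, equation (10) gives
$$\nu_\alpha-\nu_\beta=\Gamma_{\alpha\beta}(u)+\mu S_{\alpha\beta}(\tilde z)+O\big((\zeta^2+c)|z|^2+\delta\big). \tag{22}$$
By (14), $|\Gamma_{\alpha\beta}|\le L_1c$. The choice of intercepts and compactness of $\mathcal I_{ij}$ give $a_1\in(0,1)$ and $\epsilon_1>0$ such that
$$\Gamma_{(i,j),\beta}(u)\ge2a_1c\qquad\text{if }|u-u^{(K)}|\le\epsilon_1 \tag{23}$$
for every other coordinate $\beta$ in row $i$.

*States of low loss.* The loss on the sphere $\{|u|=1,\ z=0\}$ is $f_\circ=(1-\kappa)/2$. Keeping only the samples with $\chi=0$ shows that $f\ge f_\circ-|z|^2$ everywhere. Thus $f\le f_\circ-L_2c$ implies $|z|^2\ge L_2c$.

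Fix $L_2=2+4(L_1+1)/(\mu a_0)$. For small $\zeta,c,\delta$, equation (22) and (C1) give
$$\nu_\alpha-\nu_\beta\ge a_1c \tag{24}$$
at every focused state with $f\le f_\circ-L_2c$, whenever $\alpha\in J$ maximizes $|\tilde z_\alpha|$ in its row and $\beta\notin J$ is in that row.

*Motion near the sphere.* In a fixed neighborhood of the sphere, (10) and (11) bound $\|G\|$ below by a constant multiple of $|1-|u|^2|+|z|$. In the same neighborhood,
$$|f-f_\circ|=O\big((1-|u|^2)^2+|z|^2\big).$$
By (6), $-f'\ge\|G\|^2\ge d^{-1/2}\|G\|\,\|W'\|$. The length traveled there while $f\in[f_\circ-L_2c,\,f_\circ+c]$ is consequently at most a constant times
$$\int_{-L_2c}^{c}|s|^{-1/2}\,ds=O(\sqrt c).$$
This is the usual Łojasiewicz estimate (Absil et al., 2005).

Suppose that at time $\tau_1$ the state $(u,z)$ is within $c$ of $(u^{(K)},0)$. Then $|f-f_\circ|\le c$ at that time. Let $\tau_2\le\infty$ be the first later time with $f=f_\circ-L_2c$. By the length bound, the state stays within $L_3\sqrt c$ of $(u^{(K)},0)$ until $\tau_2$.

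On this interval, every $\nu_\alpha$ is at least $\mu/2$, by (13), and (23) applies. The error in (22) is $O((\zeta^2+c)c+\delta)$, and $S_{\alpha\beta}\ge0$. After decreasing $\zeta,c,\delta$, inequality (24) therefore holds at focused states on this interval with $\alpha=(i,j)$.

*A boundary inequality.* Suppose (24) holds, $|\tilde z_\alpha|\ge L_4\delta$, and $|\tilde z_\beta|=\zeta|\tilde z_\alpha|$. Equation (12) gives
$$\big(|\tilde z_\beta|-\zeta|\tilde z_\alpha|\big)'\le2B_i\delta\big[-a_1c\,\zeta L_4+O(1)\big]<0 \tag{25}$$
once $L_4$ is large. We also require $L_4>2\sup|w_i|$, with the supremum taken over $\{f\le1/2\}$. The size of $B_i$ does not affect the sign in (25).

*Arrival at a focused state.* At $\delta=0$, equations (10) and (11) give (7), with
$$t_K^2=\kappa\Big/\sum_i\bar\lambda_iq_{i,K}^2.$$
These times are bounded above and away from zero. Along the reference ray,
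$$u=(t/t_K)u^{(K)},\qquad z=0,\qquad \|G\|=O(1-t/t_K).$$

Put $T_0=1-c/2$ and let $T_1\in(T_0,1)$. Lemma 10 applies up to time $T_1t_K$. For small $\delta$ it gives $w_i>0$ and $\nu_\alpha\ge\mu/2$ on that interval.

For $\delta>0$, the block of $C$ on $V_i$ is entrywise nonnegative and irreducible, so its leading eigenvector has positive entries. Hence $\tilde z_\alpha>0$ at small times, and (12) preserves this up to $T_1t_K$. Lemma 10 with $T=T_0$ gives $\tilde z_\alpha\le L_5\delta$ at time $T_0t_K$, where $L_5$ is independent of $K$, $T_1$ and $\delta$.

On $[T_0t_K,T_1t_K]$, for small $\delta$, the state is within $c$ of $(u^{(K)},0)$. We have $w_-\le w_i\le w_+$ there, for fixed positive constants $w_\pm$. Since $z\to0$ uniformly as $\delta\to0$, inequality (23) gives $\nu_{ij}-\nu_\beta\ge a_1c$ for $\beta\ne(i,j)$ in row $i$.

The $\tau$-length of this interval is $\Sigma=\int dt/\|G\|$. Because $\int^1 ds/(1-s)$ diverges, $\Sigma$ can be made arbitrarily large, uniformly in $K$, by taking $T_1$ close to one and then $\delta$ small. Put $\Lambda_\alpha=\int2B_i\nu_\alpha\,d\tau$ over the interval. At its end, (12) gives
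$$\delta w_-(e^{\Lambda_\alpha}-1)\le\tilde z_\alpha\le\delta(L_5+w_+)e^{\Lambda_\alpha}.$$
Since $B_i\ge1$, we have $\Lambda_\alpha\ge\mu\Sigma$ and $\Lambda_{ij}-\Lambda_\beta\ge2a_1c\Sigma$. For large $\Sigma$, the end of the interval is thus a time $\tau_1$ as above at which
$$\tilde z_\alpha>L_4\delta\ \text{ for all }\alpha,\qquad \tilde z_\beta<\zeta\tilde z_{ij}\ \text{ for }\beta\notin J\text{ in row }i. \tag{26}$$

*Invariance.* Between $\tau_1$ and $\tau_2$, equation (12) gives $\tilde z_\alpha'\ge\mu\tilde z_\alpha/2$. The first inequalities in (26) persist, and boundedness forces $\tau_2<\infty$. The second inequalities persist by (25).

After $\tau_2$, we claim that the focusing inequalities stay strict and every anchor stays above $L_4\delta$. Consider a first time at which one of these inequalities becomes an equality. For a focusing inequality, (24) and (25) apply to every maximizing $\alpha$, so the inequality would have been violated just before. For an anchor $\alpha$ with $\tilde z_\alpha=L_4\delta$, equation (13) and (C2) give
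$$\rho_\alpha\ge\bar\kappa-O(\zeta^2+c+L_4\delta)>0.$$
Then $\tilde z_\alpha'>0$ by (12), which is again a contradiction.

*The limit.* By (L1), the path converges to a stationary point. This point is focused, satisfies (24), and has every anchor $\tilde z_\alpha\ge L_4\delta$. In particular, $z_\alpha>0$ for each anchor.

In each row, a coordinate $\alpha\in J$ maximizing $|\tilde z_\alpha|$ has $z_\alpha\ne0$. Stationarity gives $\nu_\alpha=0$. By (24), $\nu_\beta<0$ for every $\beta\notin J$ in that row, and stationarity gives $z_\beta=0$. ∎

## Appendix D. The Three Constructions

### D.1 Prescribed terminal losses

**Proof (of Theorem 4).** Use the task of Section 5.1. Choose $\theta$ small enough for the last assertion of Lemma 8, so that $\vartheta_m<1$ for all $K\ge K_b$ once $\delta$ is small. By (16), we may choose $\kappa$ so that
$$\bar\kappa\le2^{-m-1},\qquad (1-\bar\kappa)\gamma_j\frac{m_j+2}{m_j}>1\quad(0\le j\le N). \tag{27}$$
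Let $J_j$ consist of the coordinates of source $j$, all of them anchors.

*Conditions (C1) and (C2).* At $c=0$ the sources are independent. For $j'\ne j$, equation (15) gives
$$A^0_{(i,j),(a,j)}=\frac{1+2\cdot\mathbf 1_{a=i}}{m_j+2},\qquad 
A^0_{(i,j'),(a,j)}=(1+2\cdot\mathbf 1_{a=i})\frac{\gamma_j}{m_j}.$$
Condition (C1) follows from (16).

Condition (C2) is trivial for $j=0$. For $j\ge1$, we claim that
$$\sum_{a\in\mathcal R}\tilde z_{aj}^2<(m+2)(1-2^{-|\mathcal R|}) \tag{28}$$
for every nonempty set $\mathcal R$ of rows. This holds near the origin. Suppose equality first occurs for a set $\mathcal R$ of size $n$. For each $i\in\mathcal R$, the bound for $\mathcal R\setminus\{i\}$ gives $\tilde z_{ij}^2\ge(m+2)2^{-n}$. All entries of $A$ are nonnegative, so (13) yields
$$\rho_{ij}\le1+\bar\kappa-(1-2^{-n})-2\cdot2^{-n}+O(c+\delta)<0.$$
By (12), every term on the left of (28) is then strictly decreasing, which is a contradiction. Applying (28) with $|\mathcal R|=m-1$ proves (C2).

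*The selected limit.* By Proposition 11, the limit has $z_{ij}>0$ for $j=j(K)$ and $i\le m_j$, and no other nonzero source coordinates. Thus $\rho_{ij}=0$, and (13) gives
$$\sum_a(1+2\cdot\mathbf 1_{a=i})z_{aj}^2\ge(m_j+2)(1-\bar\kappa)-O(c).$$
By (27), the bracket in (11) is negative in each of these rows. Hence $u=0$.

The remaining stationarity equations are
$$\mathbb Eg_{ij}^2=\sum_a\mathbb E[g_{ij}^2g_{aj}^2]\,z_{aj}^2.$$
Their coefficient matrix is nonsingular for small $c$, by (15). Since $|g_j|\in\{0,1\}$, the solution is $z_{aj}^2=1$. The limit therefore satisfies $Wx=g_j$ and has loss $(1-\gamma_j)\Phi(0)$. For $j=0$, this gives $\phi_1=\phi\,\Phi(0)$.

*The actual limit.* Let $j\ge1$. Write a perturbation of this factor as $Dx=Hg_j+X$, where $X$ is linear in the other coordinates of $(h,g,h_*)$. At $c=0$, the vector $X$ is centered and independent of $g_j$, so (19) equals
$$4\,\mathbb E\langle g_j,Hg_j\rangle^2+\Big(\frac{4\gamma_j}m-2(1-\gamma_j)\Big)\mathbb E|X|^2.$$
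The coefficient is positive by (16). By (15), the expression vanishes only if $X=0$ and $H$ is skew-symmetric. The factor is thus a nondegenerate minimum at $c=0$.

It is stationary for every $c$, because $(1-|g_j|^2)g_j=0$. By continuity it remains a nondegenerate minimum for small $c$. This property does not depend on $\delta$, which only changes the input coordinates linearly.

The selected path reaches the interior of the tube of Appendix A.2, with loss below the boundary minimum, at a finite time. For $K\ge K_b$, (L3) gives the same for the actual path, for almost every $U$ and all small $\varepsilon$. Its terminal loss is therefore $\ell_K$.

If $\phi=0$, the loss along $\overline W_{0,1}$ tends to zero. By (L3), gradient flow from sufficiently small initialization falls below every positive critical value of $f$. Its terminal loss is zero. ∎

### D.2 Prescribed bypass sets

**Proof (of Theorem 6).** Necessity follows from (L4) and the failure of every depth below $K_b$. For sufficiency, use the task of Section 5.2.

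*Entrance ranks.* Choose $\theta$ so small that $\vartheta_2<1$ at depth $K_b$ for $\bar\lambda_1,\bar\lambda_2$. Regard the clock $\vartheta_3$ at depth $N$ as a function of $\lambda_3$. As $\lambda_3$ increases from $s_{2,N}/a_N$ to $\bar\lambda_2$, this clock decreases continuously and strictly from $+\infty$ to $\vartheta_2<1$. At the point where it equals one, the clock at depth $N+1$ is smaller than one. Choose $\bar\mu$ slightly below that point. With $\lambda_3=\bar\mu$, we then have
$$\vartheta_3>1\ \text{ at depth }N,\qquad \vartheta_3<1\ \text{ at depth }N+1.$$

As $c,\delta\to0$, the spectrum tends to $(\bar\lambda_1,\bar\lambda_2,\bar\mu,\dots,\bar\mu)$. Continuity and (L3) give $\vartheta_2<1<\vartheta_3$ for $K_b\le K\le N$. Lemma 8 with $k=3$ gives $\vartheta_r<1$ for all $K>N$. No clock equals one, and the entrance ranks in these two ranges are $2$ and $r$.

*Conditions (C1) and (C2).* For distinct $j,j'\in\mathcal F$,
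$$\mathbb E\xi_j=\tfrac7{16},\qquad \mathbb E[\xi_0\xi_j]=\tfrac3{16},\qquad \mathbb E[\xi_j\xi_{j'}]=\tfrac{19}{64}.$$
The matrix $A^0/(1+3\kappa)$ has unit diagonal and off-diagonal entries $3\,\mathbb E[\xi_\alpha\xi_\beta]/\mathbb E\xi_\alpha$. These off-diagonal entries are:

| | $\beta=0$ | $\beta\in\mathcal F$ | other $\beta$ |
|---|---|---|---|
| $\alpha=0$ | – | $3/4$ | $3$ |
| $\alpha\in\mathcal F$ | $9/7$ | $57/28$ | $3$ |
| other $\alpha$ | $9/4$ | $21/16$ | $3$ |

For $j\notin\mathcal F$, including $j=0$, take $J_j=\{j\}$. All off-diagonal entries in column $j$ exceed one, so (C1) holds. Condition (C2) is trivial.

For $j\in\mathcal F$, take $J_j=\{0,j\}$ with anchor $0$. For $\beta\notin J_j$, the table gives
$$S_{0\beta}(z)\ge\tfrac27|z|^2,\qquad S_{j\beta}(z)\ge\tfrac5{16}z_j^2,$$
which proves (C1). If $\tilde z_j^2=6/5$, then (13) gives $\rho_j<0$. By (12), it follows that $\tilde z_j^2\le6/5$ along the path. Thus $A^0_{0j}\tilde z_j^2\le\frac9{10}(1+3\kappa)\le1-2\bar\kappa$, which proves (C2).

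*The selected limit.* Apply Proposition 11. For $j\in\mathcal F$, the limit has $\rho_0=0$, so $|z|^2\ge1/2$ by (13). Consequently,
$$\rho_j=\rho_j-\rho_0=-(1+3\kappa)\big(\tfrac27z_0^2+\tfrac14z_j^2\big)+O(c)<0,$$
and $z_j=0$. In every case, only the anchor $\alpha$ survives.

Equation (13) now gives $z_\alpha^2\ge9/10$. Since $\varrho\pi_\alpha\ge3/2$, the bracket in (11) is negative in both rows, so $u=0$. It follows that $z_\alpha^2=\mathbb Eg_\alpha^2/\mathbb Eg_\alpha^4$. The limit is determined by its anchor, and its loss is
$$\frac12\Big(1-\pi_\alpha\frac{(1+\kappa)^2}{1+3\kappa}\Big)+O(c).$$

The path $\overline W_{0,1}$ has anchor zero, so $\phi_1\ge1/8-O(c)$ and Assumption 2 holds. Also $p=r$ and $p_*\ge1$, so $p+p_*>r$. Now apply (L4).

- For $K\in\mathcal F$, the anchor is zero and the limiting predictor is $M_1$, so bypass fails.
- For the other $K\in\{K_b,\dots,N\}$, the limiting loss is at most $\kappa+O(c)<\phi_1$, so bypass holds.
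- For $K>N$, we have $d_K+p_*>r$, so bypass holds. ∎

### D.3 Failure at equality

**Proof (of Theorem 7).** The task (18) is noiseless. It is split along $V_1=\operatorname{span}(e_1,e_{m+1})$ and $V_i=\operatorname{span}(e_i)$ for $2\le i\le m$. Its matrix $C$ is diagonal, with entries
$$(1+\delta)(1+\delta(m-i))\quad(i\le m),\qquad (1+\delta\gamma)/2.$$
For small $\delta>0$, Assumption 1 holds and $p=m$. Lemma 8 gives $\vartheta_m<1$ for all $K\ge K_b$.

*Depths $K\ge K_b$.* At $\delta=0$, the factor $W_s$ with $W_sx=g$ is stationary and has loss $(1-\gamma)/2$. For a perturbation $Dx=Hg+ha$ with $a\in\mathbb R^m$, equation (19) equals
$$4\,\mathbb E\langle g,Hg\rangle^2-8k\,\mathbb E\big[\varphi\langle g,Hg\rangle\langle g,a\rangle\big]+\frac{2k}{1-k}|a|^2.$$
Since $|\varphi|\le1$ and $|g|\le1$, this is at least
$$2\,\mathbb E\langle g,Hg\rangle^2+(2k-8k^2)|a|^2.$$
Thus $W_s$ is a nondegenerate minimum for $k<1/4$.

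Stationarity gives $G(sW_s)=2s(1-s^2)W_sC$. The shape $Q_{m,K}=p_K(m^{-1/2})(I_m,0)$ is a multiple of $W_s$. Hence (7) holds with $t_KQ_{m,K}=W_s$, and the times $t_K$ are bounded.

Take the tube $\mathcal T$ of Appendix A.2. Choose $T<1$ so that $TW_s$ lies in its interior with loss below $\min_{\partial\mathcal T}f$. For small $\delta$, Lemma 10 shows that $\overline W_{K,m}(Tt_K)$ has these same two properties for the perturbed loss, simultaneously for all $K\ge1$.

By (L3) and monotonicity of the loss, the actual path at each depth $K\ge K_b$ enters $\mathcal T$ and never leaves it. Its loss is therefore at least $(1-\gamma)/2-O(\delta)$ at all times. We have $\Phi(0)=1/2+O(\delta)$, and $1-\gamma\to2/(m+2)$ as $k\to0$. Taking $k$ and then $\delta$ small gives the stated lower bound.

*The gradient-flow point.* The path $\overline W_{0,1}$ lies in $V_1$, by the symmetry argument in the proof of Lemma 10. Write its row as $W_1x=z_1\hat g_1+z_2h$, and put
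$$\beta=-\mathbb E[\hat g_1^3h]=k(m/\gamma)^{3/2}\,\mathbb E\varphi^2.$$
As $k\to0$, the ratio $\beta/k$ has a positive finite limit. By (15),
$$\mathbb E(W_1x)^4=3(1-k)z_1^4-4\beta z_1^3z_2+6z_1^2z_2^2+z_2^4.$$
The flow is therefore
$$\begin{aligned}
z_1'&=2(1+\delta(m-1))\,z_1\big[1+\delta-3(1-k)z_1^2+3\beta z_1z_2-3z_2^2\big],\\
z_2'&=z_2\big[1+\delta\gamma-3z_1^2-z_2^2\big]+\beta z_1^3.
\end{aligned} \tag{29}$$
We have $z_1>0$ throughout. As $\tau\to-\infty$, we have $z_2/z_1\to0$ and $z_1=O(e^{3\tau/2})$.

The line $z_2=0$ can only be crossed upward. If $z_2$ were ever negative, it would be negative at all earlier times and would satisfy $|z_2|'\le(1+\delta\gamma)|z_2|$ there. Integrating backward contradicts $z_2=o(e^{3\tau/2})$. Thus $z_2\ge0$.

Suppose the limit has $z_1>0$. Then $z_2>0$. Divide the second stationarity equation by $z_2$ and subtract the bracket in the first. This gives
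$$\delta(1-\gamma)=\frac{\beta z_1^3}{z_2}+2z_2^2-3kz_1^2-3\beta z_1z_2\ \ge\ (\beta^{2/3}-3k-5\beta^2)z_1^2+\tfrac12z_2^2.$$
Here we used $\beta z_1^3/z_2+z_2^2\ge\beta^{2/3}z_1^2$ and $3\beta z_1z_2\le\frac12z_2^2+5\beta^2z_1^2$. The coefficient of $z_1^2$ is positive for small fixed $k$, so $|z|^2=O(\delta)$. The first bracket in (29) then cannot vanish, which is a contradiction.

Hence $z_1=0$ at the limit. The limit is nonzero because its loss is below $\Phi(0)$. It follows that $z_2^2=1+\delta\gamma$ and
$$\phi_1=\tfrac12\operatorname{Var}(y)=\tfrac12\delta^2\gamma(1-\gamma).$$
For small $\delta>0$, this proves Assumption 2 and $\phi_1\le\Delta\Phi(0)$.

*Inertia.* The factor with $Wx=\sqrt{1+\delta}\,g$ has residual $R=\frac{1-\gamma}2e_{m+1}e_{m+1}^\top$. It is stationary, has rank $m$, and has loss $(1-\gamma)/2\in[\phi_1,\Phi(0)]$. Thus $p_*\le1$, and (L4) gives $p_*=1$. Therefore $p+p_*=m+1=r$. ∎
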